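# Hyperresolution in Gödel Logic with Arbitrary Countable Sets of Truth Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guller's order hyperresolution calculus for first-order Gödel logic is refutation complete for finite sets of truth constants and for certain infinite ones. This paper treats all countable sets. Once the rational constants are adjoined, one infinitary density rule makes the calculus refutation sound and complete for every countable order clausal theory. We then determine exactly when the calculus can be completed without new constants, by quantifier-free schemes in finitely many variables. Depending on the cuts of the set of constants, no scheme is needed, one suffices, or no set of schemes suffices. Whenever the finitary calculus is incomplete, the depth of infinitary refutations has no countable bound, and unsatisfiability is $\Pi^1_1$-hard even for finite theories added to a fixed table of two fuzzy sets.

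## I. Introduction

A logical description of a fuzzy set has to name its membership degrees. Over an infinite universum there are usually infinitely many of them, and they accumulate. Deduction about such sets therefore needs a calculus which copes with infinitely many truth constants.

In [1], [2], Guller translates Mamdani-Assilian inference to order clauses of first-order Gödel logic. The main theorem of [1], Theorem 5, states that order hyperresolution refutes exactly the unsatisfiable countable theories, provided that the set of truth constants is finite. To meet this hypothesis, the universum is replaced there by a finite approximation. His papers [3], [4] also allow infinite sets of constants which are admissible with respect to suprema and infima. The completeness of his recent calculus for Product logic [5] is conditional as well. Some restriction is unavoidable for finite refutations, because limit points of constants can destroy compactness; see Khatami [6].

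We obtain three results, all for countable languages and the standard semantics on $[0,1]$.

First, we remove the hypothesis on the constants. With the rational constants and one fixed infinitary rule, hyperresolution refutes every unsatisfiable order clausal theory (Theorem 6).

Second, we classify the countable sets $C$ of constants by what can be done with the constants of $C$ alone (Theorem 11). The added rules are *schemes*: sound quantifier-free rules in finitely many variables, possibly with infinitely many premises. Call a cut of $C$ *tight* if its two sides are at distance zero, and a *gap* otherwise. The least number of schemes which gives refutational completeness is as follows.

| Set $C$ | All theories | Theories without quantified atoms |
|---|---|---|
| No tight cut | 0 | 0 |
| A tight cut; all endpoints of gaps in $C$ | 1 | 1 |
| A tight cut; some endpoint not in $C$; gaps scattered | no set suffices | 1 |
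| Gaps not scattered | no set suffices | no set suffices |

Here "scattered" refers to the space of cuts defined in Section V. In the third row, one scheme works for all theories if auxiliary atoms are added to mark the gaps. In the fourth row, these atoms do not help.

Third, infinitary deduction cannot be bounded or made effective. If $C$ has a tight cut, schemes must be nested to arbitrarily large countable depth (Theorem 12), and unsatisfiability is $\Pi^1_1$-hard (Theorem 13).

Several ingredients are known. The density rule goes back to Takeuti and Titani [7]. We use a clausal form of the infinitary version given by Vidal, Bou, Esteva and Godo [8] for propositional logics with rational constants. An infinitary first-order axiomatisation with rational constants also exists in a richer language containing Łukasiewicz and product connectives [9], [10, Section 9.1]. Lemma 4 is an omitting types argument [11]; compare [12] for the predicate logic of continuous t-norms. Theorem 6 adapts these ideas to hyperresolution with arbitrary real constants. The first row of the table is in substance Guller's result [3], [4], and we claim no novelty for it. The principal contribution is the rest of the classification, together with Theorems 12 and 13.

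Sections II and III recall the logic and its clausal form. Section IV presents the calculus and its completeness. Section V contains the classification and the lower bounds. An example follows in Section VI, and Section VII concludes.

### A. Preliminaries

Throughout, $C$ is a countable set with $\{0,1\}\subseteq C\subseteq[0,1]$. A *$C$-chain* is a linear order which contains $C$ as a suborder and has least element $0$ and greatest element $1$.

A *cut* of $C$ is a partition $\zeta=(\zeta^-,\zeta^+)$ of $C$ such that $0\in\zeta^-$, $1\in\zeta^+$, and every member of $\zeta^-$ is below every member of $\zeta^+$. Put $p=\sup\zeta^-$ and $q=\inf\zeta^+$. The cut is *tight* if $p=q$. Otherwise it is a *gap* with *endpoints* $p,q$. The intervals $(p,q)$ of the gaps are the maximal non-empty open subintervals of $[0,1]$ which miss $C$. Hence there are countably many gaps.

A pair $a<b$ in a $C$-chain *lies in* $\zeta$ if $c\le a<b\le d$ for all $c\in\zeta^-$ and $d\in\zeta^+$. A pair lies in some cut exactly when no member of $C$ is strictly between $a$ and $b$, and that cut is then unique. A $C$-chain is *separated* if no pair lies in a tight cut. It is *full* if every gap has a pair lying in it. The chain $[0,1]$ is separated and full.

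## II. First-order Gödel logic

Every language $\mathcal L$ is countable and contains an individual constant; adding one does not affect satisfiability. Formulae are built from atoms and truth constants $\bar c$, $c\in C$, using $\neg,\Delta,\wedge,\vee,\to,\leftrightarrow,\eqcirc,\prec,\forall,\exists$.

An interpretation has a non-empty universum, ordinary functions, and $[0,1]$-valued predicates. The value of $\bar c$ is $c$. Conjunction and disjunction are minimum and maximum, and $\forall,\exists$ are infimum and supremum. The value of $a\to b$ is $1$ if $a\le b$, and $b$ otherwise. The connectives $\eqcirc$ and $\prec$ are the characteristic functions of $=$ and $<$. Further, $\neg a$ is $a\to\bar0$, $\Delta a$ is $a\eqcirc\bar1$, and $\leftrightarrow$ is the conjunction of the two implications.

A model of a theory gives each of its formulae the value $1$ under every assignment. We write $T\models\phi$ if every model of $T$ is a model of $\phi$.

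## III. Translation to clausal form

A *quantified atom* is a formula $Qx\,p(t_0,\dots,t_n)$ in which some $t_i$ is $x$, and each $t_i$ either is $x$ or does not contain $x$. An *item* is an atom, a quantified atom, or a truth constant. Its *free arguments* are its arguments other than the bound variable, if there is one.

An *order literal* is $a\prec b$ or $a\eqcirc b$, where $a,b$ are items. We identify $a\eqcirc b$ with $b\eqcirc a$. An *order clause* is a finite set of order literals, read as a disjunction. The empty clause is $\square$, and $a\preceq b$ abbreviates $a\prec b\vee a\eqcirc b$. A *theory over $C$* is a set of order clauses, in some countable language, whose truth constants come from $C$. It is *propositional* if all its predicate symbols are nullary.

The next result is needed only for Corollary 7.

**Theorem 1** (Guller [2, Theorem 5], restated in [1, Theorem 1]). *For every set $T$ of formulae and every formula $\phi$ with truth constants from $C$, there is an order clausal theory $S_T^\phi$ over $C$ such that $T\models\phi$ if and only if $S_T^\phi$ is unsatisfiable.*

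Clauses can be evaluated in any $C$-chain $M$. An *$M$-model* of $S$ is an interpretation with $M$-valued predicates such that, under every assignment, the infima and suprema required by the quantified atoms of $S$ exist in $M$ and every clause of $S$ has a true literal. "Satisfiable" always means having a $[0,1]$-model.

In every chain, the classical negation of a literal is equivalent to a clause. We may therefore specify finitely many clauses by a Boolean combination of literals, written with the words "not", "and", "or", "implies".

## IV. Hyperresolution over order clauses

### A. Order hyperresolution rules

A *contradiction* is a sequence of literals
$$a_0\diamond_0a_1,\quad a_1\diamond_1a_2,\quad\dots,\quad a_n\diamond_na_{n+1}$$
in which some $\diamond_i$ is $\prec$, and $a_0=\bar1$, or $a_{n+1}=\bar0$, or $a_0=a_{n+1}$. Its literals cannot all be true in a $C$-chain.

Expand $\mathcal L$, in $\omega$ steps, to a countable language $\mathcal L^w$ which has a separate new function symbol $w_{u,b}$ for every quantified atom $u$ and item $b$ of $\mathcal L^w$. Let $t_{u,b}$ be $w_{u,b}$ applied to the free arguments of $u$ followed by those of $b$.

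The following *finitary rules* operate on a set $X$ of clauses. Clauses and items taken from $X$ are first renamed so that their free variables are pairwise disjoint and differ from the bound ones. In unification, a quantified atom is treated as an atom in its free arguments.

* **Hyperresolution.** Take $A_0\vee B_0,\dots,A_n\vee B_n$ from $X$, with each $A_i$ non-empty. Fix orientations of the equalities and one of the three forms of contradiction. Let $\theta$ be a most general unifier which collapses each $A_i$ to one literal $l_i$ and makes $l_0,\dots,l_n$ a contradiction of that form. Infer $(B_0\vee\dots\vee B_n)\theta$.
* **Trichotomy.** For items $a,b$ of $X$, infer $a\prec b\vee a\eqcirc b\vee b\prec a$.
* **Quantification.** For an item $\forall x\,a$ of $X$, infer $(\forall x\,a)\preceq a$. For an item $\exists x\,a$, infer $a\preceq(\exists x\,a)$.
* **Witnessing.** For items $u=\forall x\,a$ and $b$ of $X$, infer $a(x/t_{u,b})\prec b\vee b\preceq u$. For $u=\exists x\,a$, infer $b\prec a(x/t_{u,b})\vee u\preceq b$.

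The clauses of $\mathit{ord}(C)=\{\bar c\prec\bar d\mid c,d\in C,\ c<d\}$ serve as axioms.

This is the calculus of [1], except that trichotomy applies to all items, witness symbols are reserved in advance, and all constants of $C$ are available. By Lemma 8 below and [1, Theorem 5], these changes do not affect which theories have a finite refutation.

Consider a pair $\Gamma/E$, where $\Gamma$ is a set of clauses and $E$ is a clause, all built from constants of $C$ and one finite set of schematic variables. A $C$-chain $M$ *validates* $\Gamma/E$ if every assignment of the variables in $M$ which satisfies $\Gamma$ satisfies $E$. The pair is a *scheme over $C$* if $[0,1]$ validates it. Without the restriction to finitely many variables, every unsatisfiable propositional theory $S$ would yield a scheme $S/\square$.

Let $\mathcal B(X)$ be the set of closed $\mathcal L^w$-instances of items of $X$. A closed clause is *covered by $X$* if it includes a closed instance of a member of $X$.

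* **Application of $\Gamma/E$.** Let $\sigma$ map the schematic variables into $\mathcal B(X)$, and let $D$ be a clause over $\mathcal B(X)$. If $P\sigma\vee D$ is covered by $X$ for every $P\in\Gamma$, infer $E\sigma\vee D$.

When $C$ contains $\mathbb Q\cap[0,1]$, we have the *density scheme*
$$\delta:\qquad\frac{\{\,b\preceq\bar q\vee\bar q\preceq a\mid q\in\mathbb Q\cap[0,1]\,\}}{b\preceq a}.$$
A $C$-chain validates $\delta$ exactly when a rational lies strictly between any two distinct elements.

Let $S$ be a theory over $C$ and $\mathcal R$ a set of schemes over $C$. Let $X_0$ be the closure of $S\cup\mathit{ord}(C)$ under the finitary rules. For an ordinal $\alpha>0$, put $X_{<\alpha}=\bigcup_{\beta<\alpha}X_\beta$. To obtain $X_\alpha$, add to $X_{<\alpha}$ everything inferred from it by one application of a scheme of $\mathcal R$, and close under the finitary rules.

There are countably many clauses, so this sequence becomes constant at a countable ordinal. Its final value is denoted $\mathit{clo}^{\mathcal R}_C(S)$. We say that $\mathcal R$ *refutes* $S$ if $\square\in\mathit{clo}^{\mathcal R}_C(S)$, and that it does so *within depth $\alpha$* if $\square\in X_\alpha$.

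### B. Refutational soundness and completeness

The proof passes through models over countable chains. We prepare it with four lemmata.

**Lemma 2** (Lifting Lemma). *Let $X$ be closed under hyperresolution. Let $l_i\vee D_i$, $i\le n$, be closed instances of members of $X$, where $l_i\notin D_i$ and $l_0,\dots,l_n$ is a contradiction. Then $D_0\vee\dots\vee D_n$ is a closed instance of a member of $X$.*

*Proof.* Rename the parent clauses apart, so that one substitution $\tau$ gives all the instances. Write the $i$th parent as $A_i\vee B_i$, where $A_i$ consists of the literals which $\tau$ sends to $l_i$ and $B_i$ of the others. Then $\tau$ solves the unification problem of a hyperresolution step. It factors through a most general unifier $\theta$. Thus $\bigvee_iD_i=(\bigvee_iB_i)\tau$ is an instance of the hyperresolvent $(\bigvee_iB_i)\theta$. ∎

**Lemma 3** (Soundness Lemma). *If $S$ has an $M$-model for a $C$-chain $M$ which validates $\mathcal R$, then $\square\notin\mathit{clo}^{\mathcal R}_C(S)$.*

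*Proof.* We interpret the witness symbols in the given model. Let $u=\forall x\,a$. A tuple of arguments of $w_{u,b}$ supplies elements for the free argument places of $u$ and $b$. The resulting values of $u$ and $b$ depend only on the predicates. If both exist and the first is below the second, then at some element the value of $a$ is below that of $b$. Let $w_{u,b}$ return such an element. In all other cases its value is arbitrary. The existential case is dual.

By induction, every quantified atom of a derived clause is an instance of one in $S$, so it has a value, and every derived clause is true under all assignments. For witnessing, this follows from the choice just made. For the other finitary rules it is immediate. In an application of $\Gamma/E$, all the clauses $P\sigma\vee D$ are true. Either $D$ is true, or all $P\sigma$ are true and hence so is $E\sigma$. ∎

**Lemma 4** (Chain Lemma). *If $\mathcal R$ is countable and $\square\notin\mathit{clo}^{\mathcal R}_C(S)$, then $S$ has an $M$-model for some countable $C$-chain $M$ which validates $\mathcal R$.*

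*Proof.* Put $X=\mathit{clo}^{\mathcal R}_C(S)$ and $\mathcal B=\mathcal B(X)$. List in one sequence all literals over $\mathcal B$ and all pairs $(\Gamma/E,\sigma)$, where $\Gamma/E\in\mathcal R$ and $\sigma$ maps its variables into $\mathcal B$. This is possible because each scheme has finitely many variables.

We construct clauses $\square=D_0\subseteq D_1\subseteq\cdots$, none of them covered by $X$. If the $k$th entry is a literal $l$ and $l\vee D_k$ is not covered, let this clause be $D_{k+1}$. If the entry is $(\Gamma/E,\sigma)$ and $P\sigma\vee D_k$ is not covered for some $P\in\Gamma$, let one such clause be $D_{k+1}$. Otherwise put $D_{k+1}=D_k$.

Call a literal over $\mathcal B$ *selected* if it belongs to no $D_k$. Clauses are finite and no $D_k$ is covered. Therefore
$$\text{every closed instance of a member of }X\text{ has a selected literal.}\tag{1}$$

If $l$ is selected, then $l\vee D_k$ was covered when $l$ was considered. So some closed instance of a member of $X$ has $l$ as its only selected literal. By Lemma 2, a contradiction made of selected literals would now give a closed instance with no selected literal. By (1), no such contradiction exists.

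Let $a,b\in\mathcal B$. By trichotomy and (1), one of $a\prec b$, $a\eqcirc b$, $b\prec a$ is selected. Any two of them form a contradiction, so exactly one is. Put $a\le b$ if one of the first two is selected. This relation is total. It is transitive, since $a\le b\le c$ together with a selected $c\prec a$ gives a contradiction.

Let $M$ be the quotient linear order and $[a]$ the class of $a$. The literals of $\mathit{ord}(C)$ are selected, whereas $a\prec\bar0$ and $\bar1\prec a$ never are. Identifying $[\bar c]$ with $c$ makes $M$ a countable $C$-chain. Under $a\mapsto[a]$, a literal is true exactly when it is selected.

Next we check that $M$ validates each $\Gamma/E\in\mathcal R$. Any assignment in $M$ is induced by some $\sigma$ into $\mathcal B$. Consider the step $k$ which treats $(\Gamma/E,\sigma)$. Either some $P\sigma$ was included in $D_{k+1}$ and is false, or $E\sigma\vee D_k\in X$. In the second case $E\sigma$ is true by (1).

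Take the ground terms of $\mathcal L^w$ as the universum, with function symbols acting as constructors. Give a ground atom $a\in\mathcal B$ the value $[a]$, and other ground atoms the value $0$.

Let $u=\forall x\,a\in\mathcal B$. For each ground term $t$, the clause $u\preceq a(x/t)$ is an instance of a quantification resolvent. Hence $a(x/t)\in\mathcal B$ and $[u]\le[a(x/t)]$. If $[u]<[b]$, an instance of a witnessing resolvent and (1) give a ground term $t$ with $[a(x/t)]<[b]$. So $[u]$ is the required infimum in $M$. Existential items are dual. Every item of $\mathcal B$ thus has its class as its value, and by (1) we have an $M$-model of $S$. ∎

**Lemma 5** (Embedding Lemma). *Let a theory $S$ over $C$ have an $M$-model, where $M$ is a countable separated $C$-chain. If $M$ is full, or $S$ has no quantified atoms, then $S$ is satisfiable.*

*Proof.* Suppose first that $M$ is full. We construct a strictly increasing $h:M\to[0,1]$ which fixes $C$ and preserves all existing suprema and infima of non-empty sets. Composing the predicates with $h$ then gives a model of $S$.

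We use a standard construction (cf. [10, Section 5.3]). Let $N$ be a countable chain with at least two elements, and let $p<q$. Insert a copy of $\mathbb Q$ between any two adjacent elements of $N$. This preserves existing suprema and infima, since an unattained supremum has no immediate predecessor, and dually. By Cantor's theorem, the resulting chain is isomorphic to a dense subset of $[p,q]$. Hence $N$ has an embedding into $[p,q]$ which preserves existing suprema and infima and whose image has infimum $p$ and supremum $q$.

For a gap $g$ with endpoints $p,q$, put
$$M_g=\{m\in M\mid c\le m\le d\text{ for all }c\in g^-,\ d\in g^+\}.$$
This set is convex, and it has at least two elements by fullness. Choose $h_g:M_g\to[p,q]$ as above. A member of $C\cap M_g$ is either $p=\min M_g$ or $q=\max M_g$, so $h_g$ fixes it. An element outside $C$ belongs to at most one $M_g$.

We may thus define $h=h_g$ on each $M_g$, and $h(m)=\sup\{c\in C\mid c\le m\}$ elsewhere. Then $h$ fixes $C$, and $c\le m\le d$ implies $c\le h(m)\le d$ for $c,d\in C$.

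Let $a<b$. If no member of $C$ is strictly between them, the pair lies in a cut. This cut is a gap because $M$ is separated, so $h(a)<h(b)$. If exactly one member $c$ is between them, apply the previous case to $a<c$ and $c<b$. If two members $c<d$ are between them, then $h(a)\le c<d\le h(b)$. So $h$ is strictly increasing.

Let $m=\sup Y$ in $M$, with $Y\neq\emptyset$, and suppose $r=\sup h[Y]<h(m)$. Every element below $m$ is below a member of $Y$. Hence the interval $(r,h(m))$ misses $h[M]$, which contains $C$. It is therefore included in the interval $(p,q)$ of a gap $g$. From $p<h(m)\le q$ we get $m\in M_g$. As $\inf h[M_g]=p$, some $m'\in M_g$ is below $m$. The set $\{y\in Y\mid y\ge m'\}$ is a non-empty subset of $M_g$ with supremum $m$. Since $h_g$ preserves this supremum, $r=h(m)$, a contradiction. Infima are dual.

Now suppose that $S$ has no quantified atoms. For each gap $g$, insert two new elements into $M$ strictly between $g^-$ and $g^+$. A pair containing one of them can lie in no cut other than $g$. The enlarged chain is therefore separated and full. The interpretation remains a model of $S$ over it, and the first case applies. ∎

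**Theorem 6** (Refutational Soundness and Completeness). *Let $S$ be a theory over any countable set $C$, and put $C'=C\cup(\mathbb Q\cap[0,1])$. Then $\square\in\mathit{clo}^{\{\delta\}}_{C'}(S)$ if and only if $S$ is unsatisfiable.*

*Proof.* ($\Longrightarrow$) Apply Lemma 3 with $M=[0,1]$.

($\Longleftarrow$) Suppose $\square$ is not derived. Lemma 4 gives an $M$-model, where $M$ is a countable $C'$-chain validating $\delta$. A rational lies strictly between any two elements of $M$, so no pair lies in a cut and $M$ is separated. The set $C'$ has no gaps, so $M$ is full. By Lemma 5, $S$ is satisfiable. ∎

**Corollary 7.** *Let $T$ and $\phi$ have truth constants from a countable set $C$, and let $C'$ be as above. Then $T\models\phi$ if and only if $\square\in\mathit{clo}^{\{\delta\}}_{C'}(S_T^\phi)$.*

*Proof.* Combine Theorems 1 and 6. ∎

Countability of the language cannot be dropped. The theory $\{p_\alpha\prec p_\beta\mid\alpha<\beta<\omega_1\}$ is unsatisfiable, but all its countable subsets are satisfiable, and a refutation uses only countably many clauses.

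## V. Classification of sets of truth constants

### A. Completeness without new constants

Call a set $\mathcal R$ of schemes over $C$ *complete for $C$* if $\square\in\mathit{clo}^{\mathcal R}_C(S)$ for every unsatisfiable theory $S$ over $C$. We begin with the reach of the finitary rules.

**Lemma 8.** *$\square\in\mathit{clo}^{\emptyset}_C(S)$ if and only if some finite subset of $S$ is unsatisfiable.*

*Proof.* A finitary refutation uses a finite subset of $S$, which is unsatisfiable by Lemma 3. If there is no refutation, Lemma 4 gives an $M$-model over a countable $C$-chain. A finite subset of $S$ is a theory over some finite $C_0\subseteq C$. Every cut of $C_0$ is a gap with endpoints in $C_0$. So $M$ is separated and full as a $C_0$-chain, and the subset is satisfiable by Lemma 5. ∎

Let $K$ be the set of cuts of $C$, $G$ the set of gaps, and $Z=K\setminus G$ the set of tight cuts. Identifying $\zeta$ with $\zeta^-$ makes $K$ a closed subspace of $2^C$, hence compact and metrisable. The clopen sets
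$$\langle c,d\rangle=\{\zeta\mid c\in\zeta^-,\ d\in\zeta^+\},\qquad c,d\in C,\ c\le d,$$
form a base. Note that $\langle c,c\rangle=\emptyset$. A subset of $K$ is *scattered* if each of its non-empty subsets has an isolated point. The next lemma is an instance of a classical topological fact.

**Lemma 9.** *$G$ is scattered if and only if $Z$ is an $F_\sigma$ subset of $K$.*

*Proof.* Let $Z$ be $F_\sigma$, and suppose that a non-empty $P\subseteq G$ has no isolated point. Then $G\cap\overline P$ is a countable dense $G_\delta$ subset of the perfect compact space $\overline P$. This contradicts Baire's theorem.

Let $G$ be scattered, and let $O$ be the union of all open $W$ such that $W\cap Z$ is $F_\sigma$. Countably many of these cover $O$, so $O\cap Z$ is $F_\sigma$. If $G\not\subseteq O$, choose $g$ and an open $W$ with $W\cap(G\setminus O)=\{g\}$. Then
$$W\cap Z=(W\cap O\cap Z)\cup\big(W\setminus(O\cup\{g\})\big)$$
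is $F_\sigma$, which gives $g\in O$, a contradiction. So $G\subseteq O$, and $Z=(O\cap Z)\cup(K\setminus O)$ is $F_\sigma$. ∎

For a closed set $F\subseteq K$, define the following clauses in the variables $a,b$:
$$\Sigma_F=\{\,b\preceq\bar c\vee\bar d\preceq a\mid c,d\in C,\ c\le d,\ \langle c,d\rangle\cap F=\emptyset\,\}.$$

**Lemma 10.** *A pair $a<b$ in a $C$-chain satisfies $\Sigma_F$ if and only if it lies in a cut belonging to $F$.*

*Proof.* The clauses with $c=d$ say that no member of $C$ is strictly between $a$ and $b$, that is, that the pair lies in some cut $\zeta$. Given this, $b\preceq\bar c\vee\bar d\preceq a$ is false exactly when $\zeta\in\langle c,d\rangle$. So $\Sigma_F$ holds exactly when every basic neighbourhood of $\zeta$ meets $F$. Since $F$ is closed, this means $\zeta\in F$. ∎

Two further devices are needed.

*Markers.* For each gap $g$ take fresh nullary atoms $m_g,m'_g$. Let $\mathit{Mark}(C)$ consist of the clauses
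$$\bar c\preceq m_g,\qquad m_g\prec m'_g,\qquad m'_g\preceq\bar d\qquad(g\in G,\ c\in g^-,\ d\in g^+).$$
Any model of a theory $S$ expands to a model of $S\cup\mathit{Mark}(C)$: give $m_g,m'_g$ the endpoints of $g$ as values. If $\mathit{Mark}(C)$ has an $M$-model, then $M$ is full.

*Counters.* Suppose $C$ has a tight cut $\zeta_0$. Fix $c_n\in\zeta_0^-$ and $d_n\in\zeta_0^+$ such that
$$[0,1]=[c_0,d_0]\supsetneq[c_1,d_1]\supsetneq\cdots,\qquad d_n-c_n\to0.$$
Let $I_n(e,f)$ stand for "$\bar c_n\preceq e$ and $f\preceq\bar d_n$". Let $N_n(e,f)$ stand for "$I_n(e,f)$ and not $I_{n+1}(e,f)$". Then:

* **(C1)** Reals $e<f$ in $[0,1]$ satisfy $N_n$ for exactly one $n$.
* **(C2)** In every $C$-chain, the pair $(c_m,d_m)$ satisfies $I_n$ exactly when $n\le m$, and $N_n$ exactly when $n=m$.

**Theorem 11** (Classification). *Let $C$ be countable, with $\{0,1\}\subseteq C\subseteq[0,1]$.*

(i) *The empty set of schemes is complete for $C$ if and only if $C$ has no tight cut.*

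(ii) *Let $C$ have a tight cut. Some set of schemes over $C$ is complete for $C$ if and only if $C$ contains both endpoints of every gap. In that case one scheme in two variables is complete.*

(iii) *The following are equivalent.*

* (a) *The set of gaps of $C$ is scattered.*
* (b) *One scheme over $C$, in at most four variables, refutes every unsatisfiable theory over $C$ without quantified atoms, and refutes $S\cup\mathit{Mark}(C)$ for every unsatisfiable theory $S$ over $C$.*
* (c) *Some set of schemes over $C$ refutes $S\cup\mathit{Mark}(C)$ for every unsatisfiable propositional theory $S$ over $C$.*

*Proof.* **(i)** If $\zeta$ is tight, the theory
$$\{a\prec b\}\cup\{\bar c\preceq a\mid c\in\zeta^-\}\cup\{b\preceq\bar d\mid d\in\zeta^+\}$$
is unsatisfiable, while its finite subsets are satisfiable. By Lemma 8 it is not refuted.

Conversely, let $Z=\emptyset$ and suppose $S$ is not refuted. By Lemma 8 its finite subsets are satisfiable, and hence so are those of $S\cup\mathit{Mark}(C)$. By Lemmata 8 and 4, the latter theory has an $M$-model over a countable $C$-chain. This chain is full because of the markers, and separated because $Z=\emptyset$. By Lemma 5, $S$ is satisfiable.

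**(ii)** Suppose all endpoints of gaps belong to $C$. A gap with endpoints $p,q$ is then the only point of $\langle p,q\rangle$, so $Z$ is closed. By Lemma 10, a $C$-chain validates
$$\Sigma_Z\,/\,b\preceq a$$
exactly when it is separated. In particular, this is a scheme. Every $C$-chain is full, since the endpoints of a gap form a pair lying in it. Lemmata 4 and 5 give completeness.

Suppose now that a gap $g$ has endpoints $p<q$, not both in $C$. Enumerate $g^-=\{l_n\mid n\in\mathbb N\}$ and $g^+=\{u_n\mid n\in\mathbb N\}$, allowing repetitions. With unary predicate symbols $e,f,P,R$, let $S$ consist of
$$e(x)\prec f(x),\qquad(\forall x\,R(x))\preceq(\exists x\,P(x)),$$
and, for every $n$, the clauses expressing
$$N_n(e(x),f(x))\ \text{ implies }\ \big(P(x)\preceq\bar l_n\text{ and }\bar u_n\preceq R(x)\big).$$
In a model, (C1) would give $P\le p$ and $R\ge q$ everywhere. The second clause would then yield $q\le p$. So $S$ is unsatisfiable.

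If $p\notin C$, put $M=C\cup\{q\}$. Otherwise $q\notin C$, and we put $M=C$. Computed in $M$, the supremum of $g^-$ equals the infimum of $g^+$: both are $q$ in the first case and $p$ in the second. On the universum $\mathbb N$, put
$$e(n)=c_n,\quad f(n)=d_n,\quad P(n)=l_n,\quad R(n)=u_n.$$
By (C2), this is an $M$-model of $S$. As a subchain of $[0,1]$, $M$ validates every scheme over $C$. By Lemma 3, no set of such schemes refutes $S$.

**(iii), (a)$\Rightarrow$(b).** If $Z=\emptyset$, any scheme will do, by (i). Otherwise use Lemma 9 to write $Z$ as the union of closed sets $F_0\subseteq F_1\subseteq\cdots$. Let $\rho$ have variables $a,b,e,f$, conclusion $b\preceq a$, and premises
$$e\prec f,\qquad\text{“}I_n(e,f)\text{ or }P\text{”}\quad(n\in\mathbb N,\ P\in\Sigma_{F_n}).$$

If reals satisfy the premises, some $I_n(e,f)$ fails by (C1), so $\Sigma_{F_n}$ holds. By Lemma 10, $a<b$ would then be a pair of reals lying in a tight cut. This is impossible, so $\rho$ is a scheme.

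Let $M$ validate $\rho$, and suppose a pair $a<b$ of $M$ lies in a cut belonging to $F_m$. Put $(e,f)=(c_m,d_m)$. The premises with $n\le m$ hold by (C2), and those with $n>m$ hold by Lemma 10. The conclusion fails, a contradiction. So $M$ is separated. Both assertions of (b) now follow from Lemmata 4 and 5.

**(b)$\Rightarrow$(c)** is immediate.

**(c)$\Rightarrow$(a).** Suppose $G$ is not scattered. Then $G$ is infinite, and $Z$ is not $F_\sigma$; in particular $Z\ne\emptyset$. Enumerate $G=\{g_k\mid k\in\mathbb N\}$ and $C=\{r_n\mid n\in\mathbb N\}$. With nullary atoms $a,b,e_k,f_k$, let $S$ consist of
$$a\prec b,\qquad b\preceq\bar c\vee\bar c\preceq a\quad(c\in C),\qquad e_k\prec f_k\quad(k\in\mathbb N),$$
and, for all $k,n$, the clauses expressing
$$N_n(e_k,f_k)\ \text{ implies }\ \begin{cases}b\preceq\bar r_n&\text{if }r_n\in g_k^-,\\ \bar r_n\preceq a&\text{if }r_n\in g_k^+.\end{cases}\tag{2}$$
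In a model, the pair $a<b$ would lie in a cut, necessarily some gap $g_k$. For the $n$ given by (C1) for $(e_k,f_k)$, condition (2) would fail. So $S$ is unsatisfiable.

Assume that $\mathcal R$ refutes $S\cup\mathit{Mark}(C)$. We may take $\mathcal R$ countable. Indeed, for each of the countably many clauses inferred by a scheme, keep one scheme which infers it at the earliest stage. This leaves every $X_\alpha$ unchanged.

Let $A$ consist of $C$ and all endpoints of gaps. Say that $r\in A$ is *left of* a cut $\zeta$ if $r\le c$ for some $c\in\zeta^-$. Say that it is *right of* $\zeta$ if $r\ge d$ for some $d\in\zeta^+$. These are disjoint open conditions on $\zeta$. One of them holds unless $r\notin C$ and $\zeta$ is the gap having $r$ as an endpoint.

For a tight cut $\zeta$, form a $C$-chain $M_\zeta=A\cup\{a^*,b^*\}$ by inserting $a^*<b^*$ between the elements left of $\zeta$ and those right of it. We claim that $S\cup\mathit{Mark}(C)$ has an $M_\zeta$-model. Give $a,b$ the values $a^*,b^*$, and give the markers the endpoints of their gaps. For each $k$ we have $\zeta\ne g_k$, so some $r_n$ belongs to $g_k^-\cap\zeta^+$ or to $g_k^+\cap\zeta^-$. Give $(e_k,f_k)$ the value $(c_n,d_n)$. Then (2) holds by (C2), and the other clauses are clearly true.

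By Lemma 3, every $M_\zeta$ with $\zeta\in Z$ therefore fails to validate some scheme of $\mathcal R$. We show that this forces $Z$ to be $F_\sigma$.

Fix $\rho\in\mathcal R$ and a map $\sigma$ from its variables to $A\cup\{a^*,b^*\}$. Let $W_\sigma$ be the set of cuts $\zeta$ such that each value of $\sigma$ in $A$ is left or right of $\zeta$. There are finitely many such values, so $W_\sigma$ is open. It contains $Z$. For every $\zeta\in W_\sigma$, the same insertion orders $C\cup\operatorname{ran}\sigma\cup\{a^*,b^*\}$.

Let $Y_{\rho,\sigma}$ be the set of $\zeta\in W_\sigma$ for which, in this order, $\sigma$ satisfies the premises of $\rho$ and falsifies its conclusion. The truth value of each literal is locally constant on $W_\sigma$. Hence $Y_{\rho,\sigma}$ is closed in $W_\sigma$, and so is $F_\sigma$ in $K$.

The set $Y_{\rho,\sigma}$ contains no gap. For a gap in $W_\sigma$, we can replace $a^*<b^*$ by two reals inside its interval without changing the truth of any literal, and $[0,1]$ validates $\rho$. On the other hand, we have seen that every tight cut belongs to some $Y_{\rho,\sigma}$. Thus
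$$Z=\bigcup_{\rho,\sigma}Y_{\rho,\sigma}.$$
The union is countable, so $Z$ is $F_\sigma$, a contradiction. ∎

All four rows of the table in Section I occur.

1. The infinite set $C_1=\{0,1\}\cup\{\frac12-\frac1n\mid n\ge3\}$ has no tight cut.
2. The sets $\mathbb Q\cap[0,1]$ and $\{0\}\cup\{\frac1n\mid n\ge1\}$ have tight cuts and contain all endpoints of their gaps.
3. The set $C_1\cup\{\frac1n\mid n\ge3\}$ has a tight cut at $0$ and lacks the endpoint $\frac12$. It has countably many cuts, so its gaps are scattered by Lemma 9.
4. Let $C$ consist of $0$, $1$, and the rationals of the Cantor set which are not endpoints of removed intervals. It is dense in the Cantor set, so its gaps correspond to the removed intervals. A neighbourhood $\langle c,d\rangle$ of the gap with interval $(p,q)$ has $c<p$, and another removed interval lies between $c$ and $p$. Hence no gap is isolated in $G$.

### B. Depth and complexity of refutations

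The next two results show that a single tight cut already makes refutation highly non-effective, even when further constants are allowed.

**Theorem 12** (Unbounded Depth). *Let $C$ have a tight cut, and let $\alpha$ be a countable ordinal. There is an unsatisfiable propositional theory over $C$ which is not refuted within depth $\alpha$ by any set of schemes over any countable $C'$ with $C\subseteq C'\subseteq[0,1]$.*

*Proof.* For a well-founded tree $T\subseteq\mathbb N^{<\omega}$, let
$$\operatorname{rk}(s)=\sup\{\operatorname{rk}(s^\frown n)+1\mid s^\frown n\in T\}.$$
Every countable ordinal is the rank of the root of such a tree. Choose $T$ whose root has rank at least $\omega\cdot(\alpha+1)$.

Let $S$ consist of the clauses $e_k\prec f_k$, $k\in\mathbb N$, and, for each finite sequence $t\notin T$, the clauses expressing
$$\text{not all of }N_{t_k}(e_k,f_k),\ k<|t|,\text{ hold.}\tag{3}$$
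By (C1), a model would determine an infinite branch of $T$. So $S$ is unsatisfiable.

Fix $C'$ and a set of schemes over it. For $s\in T$, let $v_s$ assign $(c_{s_k},d_{s_k})$ to $(e_k,f_k)$ for $k<|s|$. Call a clause an *$s$-clause* if all its atoms have index below $|s|$. We prove by induction on $\beta$:
$$\text{if }\operatorname{rk}(s)\ge\omega\cdot(\beta+1),\text{ then }v_s\text{ satisfies every }s\text{-clause in }X_\beta.$$

An $s$-clause $H\in X_\beta$ is obtained by finitely many finitary steps from finitely many clauses $H_i$. Each $H_i$ belongs to $S\cup\mathit{ord}(C')\cup X_{<\beta}$ or is inferred from $X_{<\beta}$ by a scheme. Choose $m\ge|s|$ above the indices of all atoms in these clauses and steps, including those in the substitutions and side clauses of the scheme applications. Choose it also above $|t|$ for each instance of (3) which is used.

Since $\operatorname{rk}(s)\ge\omega\cdot\beta+\omega$, the sequence $s$ has an extension $u\in T$ of length $m$ with $\operatorname{rk}(u)\ge\omega\cdot\beta$. This rank is at least $\omega\cdot(\gamma+1)$ for each $\gamma<\beta$. By the induction hypothesis, $v_u$ satisfies all $u$-clauses of $X_{<\beta}$.

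A clause which covers a premise of one of our scheme applications is a subset of that premise, and is therefore a $u$-clause. The values of $v_u$ are real, so it satisfies the conclusions of these applications. It also satisfies the clauses of $S$ which are used, by (C2) and because all initial segments of $u$ belong to $T$. Thus $v_u$ satisfies every $H_i$, and hence $H$. As $H$ is an $s$-clause, $v_s$ satisfies it too.

Taking the root for $s$ gives $\square\notin X_\alpha$. ∎

Let $\tilde z$ be an individual constant and $\tilde s$ a unary function symbol, and write $\tilde n=\tilde s^n(\tilde z)$. If $C$ has a tight cut, the theory
$$S_0=\{A(\tilde n)\eqcirc\bar c_n,\ B(\tilde n)\eqcirc\bar d_n\mid n\in\mathbb N\}$$
lists the membership degrees of two fuzzy sets on $\mathbb N$.

**Theorem 13** (Complexity). *Let $C$ have a tight cut. Given a finite theory $S$ without quantified atoms or intermediate truth constants, it is $\Pi^1_1$-hard to decide whether $S\cup S_0$ is unsatisfiable. If $(c_n)$ and $(d_n)$ are computable sequences of rationals, the problem is $\Pi^1_1$-complete.*

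*Proof.* Harel [13] proved the following problem $\Sigma^1_1$-complete. Given tile types $0,\dots,k$ with horizontal and vertical compatibility relations, decide whether $\mathbb N^2$ has a tiling in which type $0$ occurs infinitely often in the first column.

For an atom $a$, read "$a$ holds" as $a\eqcirc\bar1$. From the tile types, compute a finite theory $S$ expressing the following conditions.

1. Exactly one of $T_0(x,y),\dots,T_k(x,y)$ holds.
2. $T_i(x,y)$ and $T_j(\tilde s(x),y)$ do not both hold if $i,j$ are horizontally incompatible. Likewise for $T_i(x,y)$ and $T_j(x,\tilde s(y))$ if they are vertically incompatible.
3. $W(x,x)$ holds. If $W(x,y)$ holds and $T_0(\tilde z,y)$ does not, then $W(x,\tilde s(y))$ holds.
4. $e(x)\prec f(x)$. If $W(x,y)$ holds, then $A(y)\preceq e(x)$ and $f(x)\preceq B(y)$.

A model of $S\cup S_0$ defines a tiling through its values at pairs of numerals. Suppose that, for some $n$, type $0$ occurs at no $(0,m)$ with $m\ge n$. Then $W(\tilde n,\tilde m)$ holds for all $m\ge n$. Hence $c_m\le e(\tilde n)<f(\tilde n)\le d_m$ for all these $m$, contrary to $d_m-c_m\to0$.

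Conversely, take a tiling of the required kind. Let $\mu(n)$ be the least $m\ge n$ with type $0$ at $(0,m)$. On $\mathbb N$, interpret the $T_i$ by the tiling and $A,B$ according to $S_0$. Let $W(n,m)$ hold exactly when $n\le m\le\mu(n)$, and put $e(n)=c_{\mu(n)}$, $f(n)=d_{\mu(n)}$. This is a model of $S\cup S_0$, which proves hardness.

For the upper bound, apply Theorem 6 with the rational constants. The theory $S\cup S_0$ is unsatisfiable exactly when $\square$ belongs to every set of clauses which contains $S\cup S_0\cup\mathit{ord}(\mathbb Q\cap[0,1])$ and is closed under the finitary rules and $\delta$. These conditions on a set are arithmetical, uniformly in $S$. So the problem is in $\Pi^1_1$. ∎

For instance, we may take $c_n=0$ and $d_n=\frac1{n+1}$. Thus no semi-decision procedure recognises the unsatisfiable recursive theories over $\{0\}\cup\{\frac1n\mid n\ge1\}$.

## VI. An example

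Let $A$ be the fuzzy set on $\mathbb N$ with degrees $r_n=\frac n{n+1}$. If the variable $X$ has the value $A$, a Mamdani-Assilian rule with antecedent "$X$ is $A$" fires with degree $\mathit{height}(A\cap A)=1$. This height is not attained.

To derive it, put $g_n=G_A(\tilde n)$ and $h=\exists x\,G_A(x)$. We must refute
$$S=\{g_n\eqcirc\bar r_n\mid n\in\mathbb N\}\cup\{h\prec\bar1\}.$$
Every finite subset of $S$ has a model on $\mathbb N$ in which the unlisted degrees are $0$. By Lemma 8, there is no finite refutation. One application of $\delta$ suffices. In the table, $q$ ranges over the rationals in $[0,1)$, and $n$ is chosen with $q<r_n$.

| No. | Clause | Justification |
|---|---|---|
| 1 | $G_A(x)\prec h\vee G_A(x)\eqcirc h$ | quantification |
| $2_q$ | $h\prec\bar q\vee\bar q\preceq h$ | trichotomy |
| $3_q$ | $g_n\eqcirc h\vee\bar q\preceq h$ | hyperresolution: $2_q$, $\bar q\prec\bar r_n$, $\bar r_n\eqcirc g_n$, 1 |
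| $4_q$ | $\bar q\preceq h$ | hyperresolution: $2_q$, $\bar q\prec\bar r_n$, $\bar r_n\eqcirc g_n$, $3_q$ |
| 5 | $\bar1\preceq\bar1$ | trichotomy |
| 6 | $\bar1\prec h\vee\bar1\eqcirc h$ | $\delta$ with $a=h$, $b=\bar1$: all $4_q$, and 5 |
| 7 | $\bar1\eqcirc h$ | hyperresolution: 6 |
| 8 | $\square$ | hyperresolution: 7, $h\prec\bar1$ |

## VII. Conclusions

With the rational constants and the density scheme, order hyperresolution is refutation sound and complete for all countable order clausal theories. It therefore covers the deduction problems of [1], [2] for countably infinite universa and arbitrary membership degrees.

If no constants may be added, the cuts of the given set decide whether schemes can complete the calculus, and whenever they can, at most one is needed. Finite refutations suffice for all theories exactly in the absence of tight cuts. In their presence, no countable depth suffices and unsatisfiability is $\Pi^1_1$-hard. Complete effective procedures for such constants must consequently restrict the form of the theories.
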